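# Worst-Case Exaggeration of Elasticities by Normal Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Productivity indexes have been computed from elasticities obtained by differentiating a normal kernel regression at each observation. Smoothing is usually expected to shrink such derivatives. This paper asks how far it can inflate them when the true regression is linear and the regressors are placed in the least favorable way for given bandwidths. We find, up to absolute constant factors and for any number $p$ of regressors, the smallest sample in which $N$ of the expected slopes can be exaggerated by a factor $\lambda\ge2$. The worst exaggeration of the sample average follows, up to a logarithmic term. It is asymptotic to $\log n$ when $n\to\infty$ and $\log n=o(p)$, and to $p\log(4/3)$ when $p\to\infty$ and $\log n\ge0.478p$. An average weighted by the estimated density never exaggerates. With any other nonnegative power of the density, exaggeration is possible for every $p\ge2$, and its worst case has order $p$.

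## 1. INTRODUCTION AND THE MODEL

Vinod and Ullah (1987) proposed estimating production and cost elasticities by the analytic derivative of a Nadaraya-Watson regression with a normal product kernel. To measure railroad productivity they evaluated this derivative at every observation and inserted the values in an index. When output grows steadily, mean productivity growth then depends essentially on the sample average of these elasticities.

Their theory is asymptotic and assumes a smooth density of the regressors, which is hard to defend for short trending series. Moreover, one of their almost noiseless simulations returns 0.0954 for a derivative of 0.0683. This suggests a finite sample question. How large can the estimated elasticities be made, and at how many observations at once, merely by the placement of the regressors?

We study the simplest technology. Let $y_t$ be log output and let $x_t\in\mathbb R^p$ be the log inputs, with
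$$E(y_t\mid x_1,\dots,x_n)=\beta_0+\beta'x_t,\qquad \beta\neq0. \tag{1.1}$$
Nothing is assumed about the $x_t$, and ties are allowed.

Earlier work points mostly toward understatement. Stoker (1991, 1993) showed, using fixed bandwidth limits, that kernel derivatives tend to be biased toward zero. Schafgans and Zinde-Walsh (2026) give limit theory for the fitted regression without a density, and Bae and Polonik (2026) treat derivatives on manifolds.

The closest finite sample result that I know is due to Kim, Papamakarios and Mnih (2021). In a study of self-attention they bound the local covariance that governs our estimator by a multiple of $\log n$, one observation at a time. A recent preprint (arXiv:2612.37978) gives distribution-free tail bounds, linear in the dimension, for the same covariance at a point drawn from the *smoothed* density. At such points the mean exaggeration factor is at most one. We shall see that it is unbounded at the observations themselves.

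Theorem 1 gives the joint dependence on the sample size, the dimension, the size of the exaggeration and the number of observations affected. The order $\log n$ for a single observation is its case $N=1$. Theorem 2 treats the sample average, and Theorem 3 treats density weighted averages. To my knowledge these three results are new.

## 2. THE ESTIMATOR AT THE OBSERVATIONS

Let $H=\mathrm{diag}(h_1,\dots,h_p)$ contain the bandwidths, which may depend on the regressors. We call the points $z_t=H^{-1}x_t$ the *design*. Write $K(u)=\exp(-|u|^2/2)$ in any dimension, and put
$$g(z)=\sum_tK(z-z_t),\qquad w_t(z)=K(z-z_t)/g(z),\qquad R_n(z)=\sum_t w_t(z)y_t .$$
The estimated elasticities form the vector $\mathrm{apd}=H^{-1}\nabla R_n$.

Differentiation gives $\nabla w_t=w_t\,(z_t-\sum_sw_sz_s)$. Hence, under (1.1) and conditionally on the regressors,
$$E\,\nabla R_n(z)=M(z)H\beta,\qquad M(z)=I+\nabla^2\log g(z), \tag{2.1}$$
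where $M(z)$ is the covariance matrix of the $z_t$ under the weights $w_t(z)$.

Let $\mathbf e=H\beta/|H\beta|$. Define the *exaggeration factor*
$$v(z)=\mathbf e'M(z)\mathbf e=\frac{\sum_jh_j^2\beta_j\,E\,\mathrm{apd}_j}{\sum_jh_j^2\beta_j^2}\ \ge0 . \tag{2.2}$$
An unbiased estimator would have $v=1$. If only one input matters, $v$ is the ratio of its expected estimated elasticity to the true one. If the $\beta_j$ are all equal and the $h_j$ are all equal, $v$ is the same ratio for the scale elasticity.

Write $v_i=v(z_i)$, $g_i=g(z_i)$ and $K_{it}=K(z_i-z_t)$. Since $K$ is invariant under rotations, we take $\mathbf e$ as the first axis and write $z=(\zeta,\eta)$ with $\eta\in\mathbb R^{p-1}$. Then $v_i$ is a weighted variance of the $\zeta_t$, so
$$v_i\le g_i^{-1}\sum_t(\zeta_t-\zeta_i)^2K_{it}. \tag{2.3}$$

### 2.1 An Auxiliary Function and Two Lemmas

The results are expressed through
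$$B(N,p)=\min_{0\le\tau\le1/2}\ \frac{(1-2\tau)\log N-\frac p2\log(1-\tau^2)}{1-\tau},\qquad N\ge1 . \tag{2.4}$$
The coefficient of $\log N$ lies in $[0,1]$, and that of $p$ lies in $[0,\log\frac43]$. Thus $B$ is nonnegative and nondecreasing in both arguments. For $N'\le N$ and $p'\le p$,
$$B(N,p)\le\min\{\log N,\ p\log\tfrac43\},\qquad B(N,p)\le B(N',p')+\log\tfrac N{N'}+(p-p')\log\tfrac43. \tag{2.5}$$

The derivative in $\tau$ of the fraction in (2.4) has the sign of $p\,a(\tau)-\log N$, where
$$a(\tau)=\frac{\tau}{1+\tau}-\frac12\log(1-\tau^2).$$
This function increases from $0$ to $a(\frac12)=0.4771\ldots$. So for $p\ge1$ the minimizer $\tau$ satisfies
$$p\,a(\tau)=\min\{\log N,\ p\,a(\tfrac12)\},\qquad B(N,p)=2p\,a(\tau)-\frac{p\tau}{1-\tau^2}. \tag{2.6}$$

The next two lemmas are tools, and I claim no novelty for their methods. The first belongs with the covering lemmas of Stone (1977) and Devroye and Wagner (1980); Aldaz (2018) treats the uniform kernel. Its first inequality is a weighted relative of the comparison between diversities of orders 0 and 2 in Leinster and Meckes (2016). The second lemma uses a random spherical code in the manner of Shannon (1959).

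**LEMMA 1.** *Let $\eta_1,\dots,\eta_m\in\mathbb R^d$ and $G_i=\sum_jK(\eta_i-\eta_j)$. If $\nu$ is a finite signed measure and $\psi=K*\nu$, then*
$$\sum_i\psi(\eta_i)^2/G_i\le\iint K(u-u')\,d\nu(u)\,d\nu(u'). \tag{2.7}$$
*Consequently, for every $\eta\in\mathbb R^d$, $0\le\tau<1$ and $N\ge m$,*
$$\sum_iK(\eta_i-\eta)^{2(1-\tau)}/G_i\le(1-\tau^2)^{-d/2}, \tag{2.8}$$
$$\sum_iK(\eta_i-\eta)/G_i\le e^{B(N,d)/2}. \tag{2.9}$$

PROOF: Put $c_i=\psi(\eta_i)/G_i$, and let $S$ be the left side of (2.7). Then $S=\sum c_i\psi(\eta_i)=\sum c_i^2G_i$. Since $K$ is positive definite, the Cauchy-Schwarz inequality gives
$$S^2\le\sum_{i,j}c_ic_jK(\eta_i-\eta_j)\iint K\,d\nu\,d\nu .$$
The double sum is at most $S$, because $2c_ic_j\le c_i^2+c_j^2$. This proves (2.7).

For (2.8), let $\nu$ be $(1-\tau)^{-d/2}$ times the normal law with mean $\eta$ and covariance $\tau(1-\tau)^{-1}I$. Then $\psi=K(\cdot-\eta)^{1-\tau}$, and the double integral equals $(1-\tau^2)^{-d/2}$.

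For (2.9), take $\tau\le\frac12$ and apply Hölder's inequality with exponent $2(1-\tau)$ and weights $1/G_i$. These weights sum to at most $N$, since $G_i\ge1$. The resulting bound is
$$\{(1-\tau^2)^{-d/2}N^{1-2\tau}\}^{1/(2-2\tau)}.$$
Now minimize over $\tau$. ∎

**LEMMA 2.** *For all integers $N,p\ge1$ there are $\eta_1,\dots,\eta_N\in\mathbb R^{p-1}$ such that, for every $i$,*
$$G_i=\sum_jK(\eta_i-\eta_j)\le16N\,e^{-B(N,p)/2}K(\eta_i).$$

PROOF: For $p\le4$ take all $\eta_i=0$, since then $e^{B/2}\le16/9$.

Otherwise put $k=p-4\ge1$ and let $\tau$ be the minimizer for $B(N,k)$. Set $r^2=k\tau/(1-\tau^2)$ and $D=e^{ka(\tau)}$. By (2.6),
$$D\le N,\qquad De^{-r^2/2}=e^{B(N,k)/2}.$$

Let $U,U'$ be independent and uniform on the unit sphere of $\mathbb R^{k+3}$. Their inner product $\theta$ has density $c(1-\theta^2)^{k/2}$, where
$$c=\frac{\Gamma((k+3)/2)}{\sqrt\pi\,\Gamma((k+2)/2)}\le\sqrt{\frac{k+2}{2\pi}}$$
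by log-convexity of $\Gamma$. Consider
$$f(\theta)=-\frac{\tau(1-\theta)}{1-\tau^2}+\frac12\log(1-\theta^2).$$
It satisfies $f(\tau)=-a(\tau)$, $f'(\tau)=0$ and $f''\le-1$. Therefore
$$E\,K(rU-rU')=c\int_{-1}^1e^{kf(\theta)}d\theta\le\frac{c\sqrt{2\pi/k}}{D}\le\frac{\sqrt3}{D}.$$

Draw $2N$ independent uniform points on the sphere of radius $r$. Each of their kernel sums has expectation at most $1+2\sqrt3N/D\le(1+2\sqrt3)N/D$. In some realization the mean of the $2N$ sums obeys the same bound. At least $N$ of the sums are then at most $9N/D$.

Keep $N$ such points and delete the rest, which only lowers the sums. We obtain
$$G_i\le9N/D=9Ne^{-B(N,k)/2}K(\eta_i).$$
Finally, (2.5) gives $e^{B(N,p)/2}\le\frac{16}9e^{B(N,k)/2}$. ∎

## 3. THE SIZE OF THE EXAGGERATION

Let $n^*(N,\lambda,p)$ be the smallest size of a design in $\mathbb R^p$ in which at least $N$ observations have $v_i\ge\lambda$.

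**THEOREM 1.** *Let $N,p\ge1$ be integers and let $\lambda\ge2$. With $X=N\lambda\,e^{(\lambda-B(N,p))/2}$,*
$$\max\{N,\ X/20\}\ \le\ n^*(N,\lambda,p)\ \le\ N+23X. \tag{3.1}$$

PROOF: We begin with the left inequality. Let $J$ be a set of $N$ indices with $v_i\ge\lambda$, and put $u_{it}=\zeta_t-\zeta_i$. By (2.3), every $i\in J$ satisfies
$$\sum_t(\lambda-u_{it}^2)_+K_{it}\le\sum_t(u_{it}^2-\lambda)_+K_{it}. \tag{3.2}$$

Cut $J$ into the slabs $J_k=\{i\in J:k\le\zeta_i<k+1\}$, $k\in\mathbb Z$. For $i\in J_k$ let $G_i=\sum_{t\in J_k}K(\eta_i-\eta_t)$. Within a slab $|u_{it}|<1$, so the left side of (3.2) is at least $(\lambda-1)e^{-1/2}G_i$. Writing $F(u)=(u^2-\lambda)_+e^{-u^2/2}$, we have
$$(\lambda-1)e^{-1/2}\le\sum_{t=1}^nF(u_{it})\,K(\eta_i-\eta_t)/G_i .$$
Sum over $i\in J$, and apply (2.9) within each slab with center $\eta_t$. Since $B(N,p-1)\le B(N,p)$,
$$N(\lambda-1)e^{-1/2}\le e^{B(N,p)/2}\sum_{t=1}^n\sum_k\ \sup_{k\le\zeta<k+1}F(\zeta_t-\zeta). \tag{3.3}$$

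The function $F$ is the sum of two unimodal bumps, one on each half line. Each bump has height $2e^{-1-\lambda/2}$ and area at most
$$\lambda^{-1/2}\int_0^\infty uF(u)\,du=2\lambda^{-1/2}e^{-\lambda/2}.$$
An interval of length $\ell$ meets at most $\ell+2$ slabs. Apply this to the upper level sets of a bump and integrate over the levels. The sum of the slab suprema of that bump is then at most its area plus twice its height.

Hence the sum over $k$ in (3.3) is at most
$$(4\lambda^{-1/2}+8/e)\,e^{-\lambda/2}\le5.8\,e^{-\lambda/2}.$$
As $\lambda-1\ge\lambda/2$ and $2\times5.8\sqrt e<20$, we get $X\le20n$.

For the right inequality, take the $N$ points $(0,\eta_i)$ of Lemma 2. Add $m$ observations at each of the two points $(\pm L,0)$. At $(0,\eta_i)$ the weighted mean of $\zeta$ is zero, so
$$v_i=\frac{L^2q_i}{1+q_i},\qquad q_i=\frac{2m\,e^{-L^2/2}K(\eta_i)}{G_i}\ge\frac m{8N}\,e^{(B(N,p)-L^2)/2}. \tag{3.4}$$
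Choose $L^2=\lambda+2$ and $m=\lceil4eX\rceil$. Then $q_i\ge\lambda/2$, which gives $v_i\ge\lambda$. By (2.5), $X\ge2e$, so $2m\le8eX+2\le23X$. ∎

Next let $A(n,p)$ be the supremum of $n^{-1}\sum_iv_i$ over designs of $n$ points in $\mathbb R^p$.

**THEOREM 2.** *For all $n,p\ge1$, with $B=B(n,p)$,*
$$B-4\log(2+B)-25\ \le\ A(n,p)\ \le\ B-2\log(2+B)+10. \tag{3.5}$$

PROOF: Let $\lambda\ge2$. By Theorem 1 and the monotonicity of $B$, the fraction of observations with $v_i\ge\lambda$ is at most $20e^{(B-\lambda)/2}/\lambda$.

Put $\lambda_0=B-2\log(2+B)+8$. This exceeds both $2$ and $(2+B)/2$. Integrating the tail bound gives
$$n^{-1}\sum_iv_i\le\lambda_0+\frac{40\,e^{(B-\lambda_0)/2}}{\lambda_0}\le\lambda_0+80e^{-4}<\lambda_0+2 .$$

The lower bound is trivial for $B<9$, so assume $B\ge9$. Then $n\ge e^B\ge2B$. Use the design of (3.4) with
$$m=\lceil n/(2B)\rceil,\qquad N=n-2m,\qquad L^2=B-4\log B>0 .$$
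We have $N\ge(1-2/B)n\ge n/2$, so $B(N,p)\ge B-\log2$ by (2.5). Now (3.4) gives $q_i\ge B/(16\sqrt2)\ge B/23$. The remaining $v_i$ are nonnegative, so the average is at least
$$L^2\,(1-2/B-23/B)\ge L^2-25 .\qquad∎$$

Average derivatives are often weighted by the density of the regressors (Powell, Stock and Stoker, 1989). The kernel density estimate at $x_i$ is proportional to $g_i$. For $\alpha\ge0$ we therefore put
$$\bar v_\alpha=\sum_ig_i^\alpha v_i\Big/\sum_ig_i^\alpha ,$$
and let $W_\alpha(p)$ be its supremum over designs of all sizes in $\mathbb R^p$.

**THEOREM 3.** *(a) Every design has $\bar v_1<1$, and $W_1(p)=1$ for every $p$.*

*(b) If $\alpha\ge0$, $\alpha\ne1$ and $p\ge2$, then $W_\alpha(p)>1$.*

*(c) For all $\alpha\ge0$ and $p\ge1$,*
$$\frac{(1-\alpha)^2(p-1)}{16(1+\alpha)\max(1,\alpha)}\ \le\ W_\alpha(p)\ \le\ 1.66p+2.8 . \tag{3.6}$$

PROOF: We first enlarge the class of designs. For a nonzero finite measure $\mu$ of compact support, define
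$$g=K*\mu,\qquad v=1+\partial_\zeta^2\log g,\qquad \bar v_\alpha=\int g^\alpha v\,d\mu\Big/\int g^\alpha d\mu .$$
The ratio is unchanged when $\mu$ is multiplied by a constant. It is also continuous under weak convergence within a fixed compact set. Such measures can therefore be used in place of finite designs in lower bounds for $W_\alpha(p)$.

We may also use measures on finitely many lines parallel to $\mathbf e$, with bounded densities having a common period in $\zeta$. The integrals are then taken over one period. To justify this, truncate the measure to $|\zeta|\le T$. On the truncated support, $g$ is bounded above and away from zero, and its derivatives are bounded, uniformly in large $T$. As the distance from the ends grows, $g$ and its derivatives approach their periodic values uniformly. So the ratio converges as $T\to\infty$.

*Part (a).* Lebesgue measure on one line has $v\equiv1$. Hence $W_\alpha(p)\ge1$ for every $\alpha$.

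For any finite design, let $\xi$ be a standard normal vector, so that $K(u)=Ee^{\mathrm i\xi'u}$. Then
$$\sum_ig_i(v_i-1)=\sum_i\Big\{\partial_\zeta^2g-\frac{(\partial_\zeta g)^2}{g}\Big\}(z_i)\le\sum_{i,t}\partial_\zeta^2K(z_i-z_t)=-E\Big[\xi_1^2\Big|\sum_te^{\mathrm i\xi'z_t}\Big|^2\Big]<0 .$$

*Part (b).* It suffices to take $p=2$. Use three lines, at heights $\eta_0=0$, $\eta_1=\Delta$ and $\eta_2=\Delta+1$. On line $j$ put the density $m_j+b_j\cos k\zeta$, where
$$m_0=1,\qquad b_0=0,\qquad m_1=m_2=m,\qquad |b_1|,|b_2|\le m .$$
Write $G_j=\sum_lK(\eta_j-\eta_l)m_l$, $C_j=\sum_lK(\eta_j-\eta_l)b_l$ and $\epsilon=e^{-k^2/2}$. On line $j$, as $k\to\infty$ with everything else fixed,
$$g=\sqrt{2\pi}\,(G_j+\epsilon C_j\cos k\zeta),\qquad v-1=-k^2\epsilon\,(C_j/G_j)\cos k\zeta+O(k^2\epsilon^2).$$

The integral of $g^\alpha(v-1)$ per unit length of $\zeta$ is therefore
$$-\tfrac12(2\pi)^{\alpha/2}k^2\epsilon\,Q+O(k^2\epsilon^2), \tag{3.7}$$
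where, with $\gamma_j=G_j^{\alpha-1}$,
$$Q=\sum_j\gamma_jb_jC_j=\gamma_1b_1^2+e^{-1/2}(\gamma_1+\gamma_2)b_1b_2+\gamma_2b_2^2 .$$
This form takes negative values if $\cosh\{\frac12\log(\gamma_1/\gamma_2)\}>\sqrt e$.

As $m\to0$, we have $\log(\gamma_1/\gamma_2)\to(\alpha-1)(\Delta+\frac12)$. Since $\alpha\ne1$, the condition holds if we choose $\Delta$ large and then $m$ small. Next choose $b_1,b_2$ with $Q<0$. For large $k$ the quantity (3.7) is positive, so $\bar v_\alpha>1$.

*Part (c), upper bound.* Comparing $g_i$ with $g_t$ shows that
$$g_i^{\alpha-1}\le g_t^\alpha/g_i+g_i^\alpha/g_t .$$
By symmetry and (2.8) with $\tau=\frac34$,
$$\sum_{i,t}g_i^{\alpha-1}K_{it}^{1/2}\le2(16/7)^{p/2}\sum_ig_i^\alpha .$$
The numbers $\pi_{it}=g_i^{\alpha-1}K_{it}/\sum_sg_s^\alpha$ sum to one, and the last display says that $\sum\pi_{it}e^{|z_i-z_t|^2/4}\le2(16/7)^{p/2}$. Jensen's inequality gives
$$\sum_{i,t}\pi_{it}|z_i-z_t|^2\le2p\log\tfrac{16}7+4\log2\le1.66p+2.8 . \tag{3.8}$$
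By (2.3), the left side is at least $\bar v_\alpha$.

*Part (c), lower bound.* Assume $\alpha\ne1$ and $d=p-1\ge1$. Let $\sigma$ be the uniform probability on the vertices $\{\pm\sqrt s\}^d$. At every vertex, $K=e^{-sd/2}$ and
$$K*\sigma=\rho:=(e^{-s}\cosh s)^d\le e^{-d(s-s^2/2)} .$$
Write $\kappa=e^{-(L^2+sd)/2}$, which is the kernel weight between the origin and a vertex at level $\zeta=\pm L$.

Suppose $\alpha<1$. Take $s=(1-\alpha)/2$ and define $L$ by $\kappa=\rho^{1/(1+\alpha)}$. The bound on $\rho$ gives
$$L^2\ge\frac{d(1-\alpha)^2}{4(1+\alpha)} .$$
Place $\sigma$ at level $\zeta=0$. Place mass $\delta/2$ at each of $(\pm L,0)$, where $\delta=\rho/\kappa\ge\kappa$. At the vertices $g=2\rho$ and $v=L^2/2$, so their total weight is $(2\rho)^\alpha$. At the other two points $g\le\delta+\kappa\le2\delta$, so their total weight is at most $\delta(2\delta)^\alpha=(2\rho)^\alpha$. Hence $\bar v_\alpha\ge L^2/4$.

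Suppose $\alpha>1$. Take $s=(\alpha-1)/(2\alpha)$ and define $L$ by $\kappa=\rho^{\alpha/(1+\alpha)}$. Now
$$L^2\ge\frac{d(\alpha-1)^2}{4\alpha(1+\alpha)} .$$
Place $\sigma/2$ at each of the levels $\zeta=\pm L$, and mass $\kappa$ at the origin. At the origin $g=2\kappa$ and $v=L^2/2$, so its weight is $\kappa(2\kappa)^\alpha=(2\rho)^\alpha$. At the vertices $g\le\rho+\kappa^2\le2\rho$, so their total weight is at most $(2\rho)^\alpha$. Again $\bar v_\alpha\ge L^2/4$. ∎

**REMARK 1.** Theorem 1 with $N=1$ shows that the worst factor at a single observation is $2\log n-2\log\log n+O(1)$, whatever the dimension. The average behaves differently. By (2.6) and Theorem 2,

- $A(n,p)\sim\log n$ if $n\to\infty$ and $\log n=o(p)$;
- $A(n,p)\sim p\log\frac43$ if $p\to\infty$ and $\log n\ge0.478p$;
- in between, $A(n,p)$ follows the curve (2.6).

Over designs of all sizes, the supremum of the fraction of observations with $v_i\ge\lambda\ge2$ is within absolute constant factors of $\min\{1,(4/3)^{p/2}e^{-\lambda/2}/\lambda\}$.

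**REMARK 2.** Nonlinear technologies obey an upper bound of order $\min(\log n,p)$ as well. Suppose the regression function has Lipschitz constant $\ell$ in the variable $z$. The Cauchy-Schwarz inequality gives
$$|E\nabla R_n(z_i)|\le\ell\sum_tw_t(z_i)|z_t-z_i|^2 .$$
The sum equals $2(-\sum_tw_t\log w_t-\log g_i)$, which is at most $2\log n$. With (3.8), any of the weighted averages of $|E\nabla R_n(z_i)|$ is at most $\ell\min\{2\log n,\ 1.66p+2.8\}$.

**REMARK 3.** The upper bounds on exaggeration hold for any bandwidths computed from the regressors. The constructions take the bandwidths as given. Vinod and Ullah use $h_j=s_jn^{-1/(2r+p)}$, where $s_j$ is a sample standard deviation and $r$ is the kernel order.

That rule leaves the suprema $W_\alpha(p)$ unchanged. Replicate any design many times and add two points $\pm T$. Choose the coordinates of $T$ so that every $s_j$ equals $n^{1/(2r+p)}$, which makes every $h_j$ equal to one. As the replication grows, $|T|\to\infty$, and the added points have vanishing weight and vanishing effect on the others. I make no such claim for the constructions at a fixed $n$.

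## 4. NUMERICAL EXAMPLES

A single elasticity is easily inflated in a small sample. Take $p=1$ and $n=31$, with one observation at the origin and fifteen at each of $\pm\sqrt{5.5}$. The equality in (3.4) gives $v=3.6$ at the origin.

For small $p$ the constants in (3.5) are too generous, and (2.7) gives a better bound on the average. Let $\nu$ have density $2^{1+p/2}\zeta$ with respect to the standard normal law on $\mathbb R^p$. Then $K*\nu=\zeta e^{-|z|^2/4}$ and $\iint K\,d\nu\,d\nu=(4/3)^{1+p/2}$. Center $\nu$ at each $z_t$ in turn and use (2.3). This yields
$$A(n,p)\le(4/3)^{1+p/2}. \tag{4.1}$$
With three regressors, as in the Bell System example of Vinod and Ullah, the average factor is below 2.06 for every data set.

Large average exaggeration does not require collinearity. Let one input matter, and let the other $d=p-1$ regressors be irrelevant. Put a full two-level factorial design in the irrelevant regressors at $\zeta=0$, with levels $\pm(\frac12\log3)^{1/2}$. It has $N=2^d$ points. Add $m$ observations at each of $(\pm L,0)$.

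All the regressors are uncorrelated in this sample. At each factorial point,
$$q_i=(2m/N)\,e^{-L^2/2}\,(3^{3/4}/2)^d .$$
Table 1 evaluates the resulting factors. The samples are enormous, as Theorem 2 requires of any design with a large average factor.

**Table 1: Exaggeration in Augmented Factorial Designs**

| $p$ | $2m/N$ | $L$ | $v_i$ at factorial points | Average is at least | $B(n,p)$ |
|---|---|---|---|---|---|
| 21 | 1/2 | 2 | 1.92 | 1.28 | 6.04 |
| 51 | 1/4 | 3 | 5.92 | 4.73 | 14.67 |
| 101 | 1/8 | 4 | 15.24 | 13.54 | 29.06 |

## 5. FINAL REMARKS

A kernel elasticity averaged over the sample cannot be treated as a conservative estimate, even when the technology is Cobb-Douglas and there is no noise. With two or more regressors the design alone can bias it upward, and Theorems 1 and 2 say by how much. Among nonnegative powers of the estimated density, only the first power gives weights that rule this out under (1.1). These results concern conditional bias, to which sampling error must be added.

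Three points remain unsettled. The logarithmic correction in (3.5) has a coefficient between 2 and 4, which I have not determined. The best constant multiplying $p$ in (3.6) is not found here for $\alpha\ne0,1$. For a single regressor and equal weights I have proved only $1\le W_0(1)\le1.54$, and I conjecture that the value is 1.
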